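# An Instance-Optimal Randomised Subspace Gauss-Newton Method for Nonlinear Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many residual evaluations and Jacobian actions are needed to solve an individual nonlinear least-squares problem without adjoints, under a range invariance condition that allows any shape, conditioning and curvature. The answer is an explicit formula that involves only the singular values and vectors of one matrix and the Gaussian averages of the residual around the starting point. A randomised subspace Gauss-Newton method attains it, up to a logarithmic factor and constants, and no method can do better even if it knows the problem up to a rotation of the variables. The number of variables $d$ does not enter the cost once one scalar parameter is supplied. Without that parameter the additional cost is of order $d^{1/3}$, up to a logarithm, and this exponent is sharp.

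## 1. Introduction

Consider the problem

$$
\min_{x\in\mathbb R^d} f(x)=\tfrac12\|r(x)\|^2, \tag{1}
$$

with a continuously differentiable residual $r:\mathbb R^d\to\mathbb R^n$, Jacobian $J$, infimum $f^*$ and starting point $x_0$. By a *call* we mean one evaluation of $r(x)$ or of a Jacobian action $J(x)v$. Products with $J(x)^T$ are unavailable. Accuracy is measured by

$$
\operatorname{err}(x)=\sqrt{2(f(x)-f^*)}.
$$

A full Jacobian costs $d$ calls. The Randomised Subspace Gauss-Newton (R-SGN) method of Cartis, Fowkes and Shao (2022) uses only $J(x_k)S_k^T$, for a random $S_k\in\mathbb R^{l\times d}$ with $l\ll d$. Its iteration bound, however, depends on $\|S_k\|$ and hence on $d$. This leaves open which problems can be solved with far fewer than $d$ calls in total, and how many calls a given problem needs.

We answer both questions when the Jacobians of $r$, and their Gaussian averages, are comparable to a fixed matrix $A$ in the sense of Assumption 1 below. Throughout, $\xi$ is a standard Gaussian vector and

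$$
r_\sigma(x)=\mathbb E\,r(x+\sigma\xi),\qquad J_\sigma(x)=\mathbb E\,J(x+\sigma\xi).
$$

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the singular values of $A$, let $\Pi$ be the orthogonal projector onto its range, and let $t_N=(\sum_{i>N}\alpha_i^2)^{1/2}$. Define

$$
\mathcal E(N,\sigma)=\min_{\|p\|\le\sigma\sqrt N}\|\Pi r_\sigma(x_0)+Ap\|+\sigma t_N,
\qquad
\mathcal E(N)=\inf_{\sigma>0}\mathcal E(N,\sigma). \tag{2}
$$

The first term is the value of a Gauss-Newton trust-region subproblem, posed at the averaged residual.

Our main result is that **$\mathcal E(N)$ is the best error attainable with $N$ calls, problem by problem**. This holds up to constant factors in the error and in $N$, and a logarithmic factor in the number of calls. In particular, curvature affects the complexity only through the curve $\sigma\mapsto r_\sigma(x_0)$.

## 2. Related Work and Motivation

Worst-case results offer little encouragement to adjoint-free methods. Linear systems can need a number of forward products proportional to the dimension (Dereziński et al., 2026; see also Halikias et al., 2026). Finding an $\epsilon$-stationary point from exact function values can need order $d\epsilon^{-2}$ evaluations (Xia and Yuan, 2026). Optimal Gauss-Newton methods have been studied when a whole linearisation counts as one query (Yudin and Gasnikov, 2026). Such bounds describe the hardest member of a class and do not identify the easy ones.

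Better dependence on $d$ is known when the objective varies only in a low-dimensional subspace (Cartis et al., 2021), or when its Hessians have small trace norm or effective rank (Yue et al., 2023; Malladi et al., 2023). Peng et al. (2026) give lower bounds under trace conditions. The probability that a random subspace meets a sublevel set has been estimated by convex geometry (Cartis et al., 2021; Larsen et al., 2022), but these estimates do not bound the cost of finding the intersection. For linear problems, the residual left by a Gaussian sketch is well understood (Halko et al., 2011; Dereziński et al., 2020). We know of no published matching bounds for individual nonlinear problems.

Our hypothesis is a global, averaged form of the range invariance condition used for nonlinear inverse problems (Kaltenbacher, 1997; Deuflhard et al., 1998).

Gaussian smoothing is standard in derivative-free optimization (Nesterov and Spokoiny, 2017), as is decreasing the smoothing parameter (Iwakiri et al., 2022). What matters here is that the smoothing variance decreases by exactly the variance of the sketched step. The smoothed residual then evolves as a martingale plus a drift that the algorithm controls. This is a discrete analogue of a construction of Föllmer (1985); see also Lehec (2013). Nearly dimension-free evaluation counts are also known for the different task of log-concave sampling (Gopi et al., 2022).

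Our lower bound combines a familiar random rotation argument (see, for example, Sun et al., 2021) with an increment estimate of Schechtman (1989).

## 3. The Smoothed R-SGN Algorithm

The method first sketches $J(x_0)$ to identify and rescale the dominant combinations of residuals. A reduced Gauss-Newton subproblem then chooses an attainable target for these combinations. This defines a reduced residual $h$, with Jacobian $H$, which the main loop drives to zero. One call for $h$ costs one call for $r$.

All sketching matrices have independent $N(0,1)$ entries, and all random draws are independent. Unmarked matrix norms are spectral norms.

**Algorithm 1: Smoothed R-SGN**

**Input:** $x_0$, a budget $N\in\mathbb N$, a sketch size $l$, a finite nonempty set of scales $\Sigma\subset(0,\infty)$, a tolerance $\epsilon$, and the constant $\kappa$ of Assumption 1.

**Parameters:** for a sufficiently small absolute constant $c>0$,

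$$
M=2\kappa,\quad m=\lceil16M^4\rceil,\quad c_0=\frac c{M^3},\quad
\theta=c_0\sqrt{\frac lN},\quad K=\lceil2\theta^{-2}\ln(1/\epsilon)\rceil .
$$

1. Draw $S'\in\mathbb R^{4N\times d}$ and $S''\in\mathbb R^{400N\times d}$. Let the columns of $U\in\mathbb R^{n\times q}$ be an orthonormal basis for the range of $J(x_0)S'^T$. Set
$$
P=I-UU^T,\qquad Z=\frac{U^TJ(x_0)S''^T}{20\sqrt N},\qquad \hat t=\|PJ(x_0)S''^T\|.
$$

2. For each $\sigma\in\Sigma$, draw $\xi$ and evaluate $\hat r_\sigma=r(x_0+\sigma\xi)$. Let $b_\sigma$ be the shortest vector of the form $U^T\hat r_\sigma+Zs$ with $\|s\|\le14\kappa\sigma\sqrt N$. Choose $\sigma_0\in\Sigma$ to minimise
$$
V(\sigma)=\big(\|b_\sigma\|^2+\|P\hat r_\sigma\|^2+\sigma^2\hat t^{\,2}\big)^{1/2}.
$$
Set $B=(ZZ^T)^{-1/2}$ and $h(x)=B(U^Tr(x)-b_{\sigma_0})$.

3. For $k=0,\dots,K-1$:
   - Draw $S_k\in\mathbb R^{l\times d}$ and $m$ points from $N(x_k,\sigma_k^2I)$.
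   - With $\hat h$ and $\hat H$ the averages of $h$ and $H$ over these points, compute the reduced model gradient $g_k=(\hat HS_k^T)^T\hat h$. This takes $m(l+1)$ calls.
   - Set $\Delta_k=\theta\sigma_k$ and $s_k=-\Delta_kg_k/\|g_k\|$, or $s_k=\Delta_ke_1$ if $g_k=0$.
   - Set $x_{k+1}=x_k+S_k^Ts_k$ and $\sigma_{k+1}^2=\sigma_k^2-\Delta_k^2$.

4. Draw $\xi$ and return $\hat x=x_K+\sigma_K\xi$.

Each step follows the Cauchy direction of the reduced Gauss-Newton model to the trust-region boundary. There is no acceptance test, and the algorithm does not use $A$.

## 4. Matching Complexity Bounds

We make one assumption on the residual.

**Assumption 1.** The map $r$ is continuously differentiable and Lipschitz. There are a nonzero $A\in\mathbb R^{n\times d}$ and $\kappa\ge1$ such that

$$
\|A^Tw\|\le\|J_\sigma(x)^Tw\|\le\kappa\|A^Tw\|
\qquad\text{for all }x\in\mathbb R^d,\ w\in\mathbb R^n,\ \sigma\ge0.
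$$

No second derivatives are required, and $f$ need not be convex. The assumption holds in each of the following cases.

- The problem is linear, with $\kappa=1$.
- $r(x)=A\Phi(x)-y$, where $A$ is any nonzero matrix, $\|\Phi'(x)\|\le\kappa$ and $v^T\Phi'(x)v\ge\|v\|^2$.
- $n\le d$ and every matrix in the convex hull of the Jacobians has its $n$ singular values in $[\mu,\kappa\mu]$, for some $\mu>0$. Here $A=\mu[I_n\ 0]$.

Below, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1 (upper bound).** Let Assumption 1 hold. Suppose that $1\le l\le\sqrt N$, $|\Sigma|\le e^N$ and $\ln2\le\ln(1/\epsilon)\le e^{N/l}$. Then Algorithm 1 makes at most

$$
|\Sigma|+C\kappa^{10}N\ln(1/\epsilon)
$$

calls and, with probability at least $0.9$,

$$
\operatorname{err}(\hat x)\le C\kappa^6\min_{\sigma\in\Sigma}\mathcal E(N,\sigma)+C\kappa^3\epsilon\,\|A\|\sqrt N\max\Sigma .
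$$

Keeping the best of several runs reduces the failure probability geometrically.

For the converse, let $r^Q(x)=r(x_0+Q(x-x_0))$ for an orthogonal matrix $Q$. This is the same problem in rotated variables. It satisfies Assumption 1 with $AQ$ and has the same function $\mathcal E$, so Theorem 1 gives the same guarantee for every $Q$.

**Theorem 2 (lower bound for every instance).** Let $r$ satisfy Assumption 1, and let $N\ge\max(1,\ln d)$. Let $Q$ be a Haar-distributed orthogonal matrix. Consider any randomised algorithm that knows $r$ and $x_0$ but not $Q$, makes at most $N$ calls to $r^Q$, and returns a point with

$$
\exp(-e^N)\le\|\hat x-x_0\|\le\exp(e^N). \tag{3}
$$

With probability at least $1-e^{-N}$, its error on $r^Q$ is at least $\tfrac13\mathcal E(\lceil C\kappa^2N\rceil)$.

The algorithm may be adaptive, and its arithmetic and storage are unrestricted. Condition (3) excludes only doubly exponential step lengths. For a rotation-invariant method, such as R-SGN with Gaussian sketches, the bound holds on $r$ itself.

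Theorem 1 matches Theorem 2 when $\Sigma$ consists of one nearly optimal scale. The next result gives the cost of not knowing that scale.

**Theorem 3 (unknown scale).**

(a) Let Assumption 1 hold, $d^{1/3}\le N\le d$ and $0\le\ln(\sigma_+/\sigma_-)\le e^N$. Take $l$ and $\epsilon$ as in Theorem 1. Run Algorithm 1 with budget $\lceil4\kappa^2N\rceil$ and a geometric grid of ratio $1+\sqrt{N/d}$ covering $[\sigma_-,\sigma_+]$. It makes at most $C\kappa^{12}N\ln(\sigma_+/(\epsilon\sigma_-))$ calls and, with probability at least $0.9$,

$$
\operatorname{err}(\hat x)\le C\kappa^6\min_{\sigma_-\le\sigma\le\sigma_+}\mathcal E(N,\sigma)+C\kappa^4\epsilon\|A\|\sqrt N\sigma_+ .
$$

(b) For all large $d$ there is a family of problems with $n=1$ and $\kappa=3$, each having $\mathcal E(1,\sigma)=0$ for some $\sigma\in[1,2]$, with the following property. Any algorithm making at most $d^{1/3}/C$ calls has, on some member of the family, $\operatorname{err}(\hat x)\ge\frac12\operatorname{err}(x_0)>0$ with probability at least $0.8$.

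### 4.1 Discussion of the formula

**High accuracy.** Suppose that $\operatorname{err}(x_0)>0$, and set

$$
N_*=\max\Big\{\operatorname{rank}A,\ \inf_{\sigma>0}\frac{\|A^+r_\sigma(x_0)\|^2}{\sigma^2}\Big\}.
$$

If $N>N_*$, then $\mathcal E(N,\sigma)=0$ for some $\sigma$. If $N<N_*$, then $\mathcal E(N,\sigma)$ is at least a positive multiple of $\sigma$ and tends to $\operatorname{err}(x_0)$ as $\sigma\to0$, so $\mathcal E(N)>0$. For fixed $\kappa$, and within the ranges of the theorems, $O(N_*\ln(1/\epsilon))$ calls therefore suffice for high accuracy and $\Omega(N_*)$ are necessary.

**Symmetry.** If $r(x_0+v)-r(x_0)$ is odd in $v$, then $r_\sigma(x_0)=r(x_0)$. The function $\mathcal E$ is then that of a linear problem, however large the curvature, and $N_*=\operatorname{rank}A\le n$.

**Typical data.** Let $r(x)=F(x)-F(x^\dagger)$, where $F$ satisfies Assumption 1 and $x^\dagger\sim N(x_0,\sigma^2I)$. Let $A_N$ be the rank-$N$ truncation of $A$ and take $p=-A_N^+r_\sigma(x_0)$. Apply inequality (5) below with $u=4$, first with $W=A_N^+$ and then with $W=I-A_NA_N^+$. With probability at least $0.99$ over $x^\dagger$,

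$$
\mathcal E(\lceil25\kappa^2N\rceil,\sigma)\le6\kappa\sigma t_N .
$$

Thus a model can be fitted to $n$ observations generated from its prior in $O(n\ln(1/\epsilon))$ calls, whatever the number of parameters.

**Trace conditions.** If $r$ is twice continuously differentiable and its componentwise Laplacian satisfies $\|A^+\operatorname{tr}\nabla^2r\|\le\tau$, then the heat equation gives $\|A^+(r_\sigma-r)\|\le\tau\sigma^2/2$. Hence $N_*\le\max\{n,2\tau\|A^+r(x_0)\|\}$. Only the signed trace matters.

**A hard scalar problem.** Let $r(x)=x_1+\frac12\sqrt{1+\|x\|^2}$ and $x_0=0$, so that $A=e_1^T/2$ and $\kappa=3$. Since $r_\sigma(0)\ge\frac12\sqrt{1+\sigma^2d/2}$, we have $\mathcal E(N)\ge\frac12\sqrt{1-2N/d}$ for $N\le d/2$. This single smooth equation needs $\Omega(d)$ calls.

## 5. Proofs

We use four standard facts about Gaussian vectors and matrices (see Boucheron et al., 2013; Vershynin, 2018).

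- *Poincaré inequality:* $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|^2\le\mathbb E\|F'(\xi)\|_F^2$.
- *Concentration:* a real $1$-Lipschitz function of $\xi$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- *Singular values:* those of a standard Gaussian $L\times q$ matrix, $q\le L$, lie within $\sqrt q+u$ of $\sqrt L$, except with probability $2e^{-u^2/2}$.
- *Dudley's inequality:* if a centred continuous process on the unit sphere of $\mathbb R^L$ satisfies $\mathbb P(|X_y-X_{y'}|>u)\le2e^{-u^2/(2\|y-y'\|^2)}$, then $\mathbb E\sup_yX_y\le C\sqrt L$.

Assumption 1 gives $(I-\Pi)J=0$, so $(I-\Pi)r$ is constant. It also gives $\|\nabla f\|\ge\alpha_{\operatorname{rank}A}\|\Pi r\|$. A differentiable function that is bounded below has arbitrarily small gradients, so $\inf\|\Pi r\|=0$ and $\operatorname{err}=\|\Pi r\|$. Subtracting $(I-\Pi)r$ changes $V^2$ by a constant and leaves the run of Algorithm 1 unchanged. We therefore assume that $r=\Pi r$.

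For every matrix $W$ with $n$ columns, Assumption 1 implies

$$
\|WA\|\le\|WJ_\sigma(x)\|\le\kappa\|WA\|, \tag{4}
$$

and the same inequalities hold for the Frobenius norm and for each singular value. The Poincaré inequality and concentration then give, with probability at least $1-e^{-u^2/2}$,

$$
\|W(r(x_0+\sigma\xi)-r_\sigma(x_0))\|\le\kappa\sigma\big(\|WA\|_F+u\|WA\|\big). \tag{5}
$$

### 5.1 The main loop

**Lemma 1.** Let $h:\mathbb R^d\to\mathbb R^q$ be continuously differentiable, with $q\le4N$. Suppose that the $q$ singular values of every smoothed Jacobian $H_\sigma(x)$, $\sigma\ge0$, lie in $[1/M,M]$, and that $\|h_{\sigma_0}(x_0)\|\le13M\sigma_0\sqrt N$. For $l$ and $\epsilon$ as in Theorem 1, Steps 3 and 4 have the following properties.

(i) $\hat x=x_0+\sigma_0\tilde\xi-D$, where $\tilde\xi$ is standard Gaussian and $\mathbb E\|D\|\le CM^3\sigma_0\sqrt N$.

(ii) With probability at least $0.98$, $\|h(\hat x)\|\le CM^2\epsilon\sigma_0\sqrt N$.

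*Proof.* **Decomposing a step.** Condition on the past and on the $m$ sample points of iteration $k$. Let $a_k$ be the unit vector along $\hat H^T\hat h$, and let $\chi_k=\|S_ka_k\|$. Then $s_k=-\Delta_kS_ka_k/\chi_k$.

The component of $S_k^Ts_k$ along $a_k$ is $-\Delta_k\chi_k$. Since $S_ka_k$ and $S_k(I-a_ka_k^T)$ are independent, the remaining component is $\Delta_k$ times a standard Gaussian vector in $a_k^\perp$, independent of $\chi_k$. Add $\omega_ka_k$ to that Gaussian vector, with an auxiliary independent $\omega_k\sim N(0,1)$, and call the sum $\zeta_k$. We obtain

$$
x_{k+1}=x_k+\Delta_k\zeta_k-\lambda_ka_k,\qquad \lambda_k=\Delta_k(\chi_k+\omega_k). \tag{6}
$$

Here $\zeta_k$ is standard Gaussian in $\mathbb R^d$ and $\chi_k$ has the chi distribution with $l$ degrees of freedom. They are independent of each other, of $a_k$ and of the past. If $\hat H^T\hat h=0$, then (6) holds with $a_k=0$ and an auxiliary $\chi_k$. In either case,

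$$
\sqrt{l/2}\le\mathbb E\chi_k\le\sqrt l,\qquad \mathbb E\lambda_k^2\le2l\Delta_k^2 .
$$

The radii are deterministic, with $\sum_{k<K}\Delta_k^2+\sigma_K^2=\sigma_0^2$ and $\sum_k\Delta_k\le2\sigma_0/\theta$. Summing (6) proves (i), with $D=\sum_k\lambda_ka_k$.

**The change in the smoothed residual.** Define

$$
h^k=h_{\sigma_k}(x_k),\qquad H^k=H_{\sigma_k}(x_k),\qquad \rho_k=\|h^k\|.
$$

Fix $k$, take expectations conditionally on the past, and drop the subscript $k$. Write $\sigma'=\sigma_{k+1}\ge\sigma/2$, $y=x_k+\Delta\zeta$ and $\delta=\Delta\sqrt l$. Because $\sigma'^2+\Delta^2=\sigma^2$,

$$
\mathbb E\,h_{\sigma'}(y)=h^k,\qquad \mathbb E\,H_{\sigma'}(y)=H^k, \tag{7}
$$

also conditionally on $a$. These identities are the reason that $d$ disappears.

The derivative of $H_{\sigma'}$ in a unit direction $v$ is $\mathbb E[H(x+\sigma'\xi)\langle v,\xi\rangle]/\sigma'$. Hence $H_{\sigma'}$ is $(M/\sigma')$-Lipschitz, and

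$$
\|h^{k+1}-h_{\sigma'}(y)+\lambda H_{\sigma'}(y)a\|\le M\lambda^2/(2\sigma').
$$

Given $a$, the point $y-\Delta\omega a$ is independent of $\omega$. Comparing $H_{\sigma'}$ at this point and at $y$ gives $\|\mathbb E[\omega H_{\sigma'}(y)a\mid a]\|\le M\Delta/\sigma'$. Together with (7) and $\theta\sqrt l\le c_0$, these estimates yield

$$
\big\|\mathbb Eh^{k+1}-h^k+\Delta\,(\mathbb E\chi)\,H^k\,\mathbb Ea\big\|\le4Ml\Delta^2/\sigma\le4Mc_0\delta . \tag{8}
$$

We also have $\|h^{k+1}-h_{\sigma'}(y)\|\le M|\lambda|$. By the Poincaré inequality and $\Delta^2N=c_0\delta\sigma\sqrt N$,

$$
\mathbb E\|h^{k+1}-h^k\|^2\le2M^2\Delta^2(q+2l)\le12M^2c_0\delta\sigma\sqrt N. \tag{9}
$$

**Alignment.** Let $v=(H^k)^Th^k$ and $\hat v=\hat H^T\hat h$. Then $\|v\|\ge\rho/M$ and

$$
\hat v-v=(\hat H-H^k)^Th^k+\hat H^T(\hat h-h^k).
$$

The sample points are independent, so

$$
\mathbb E\|\hat v-v\|\le\frac{M\rho+M^2\sigma\sqrt q}{\sqrt m}\le\frac{\rho}{4M}+\frac{\sigma\sqrt N}2 .
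$$

Since $\langle v,a\rangle\ge\|v\|-2\|\hat v-v\|$, it follows that

$$
\mathbb E\langle v,a\rangle\ge\frac\rho{2M}-\sigma\sqrt N. \tag{10}
$$

**Drift.** Take $c$ small enough that $c_0\le1/(208M^2)$. Expanding the square and using (8)–(10),

$$
\begin{aligned}
\mathbb E\rho_{k+1}^2
&\le\rho^2-\frac{\delta\rho}{\sqrt2M}+2\delta\sigma\sqrt N+8Mc_0\delta\rho+12M^2c_0\delta\sigma\sqrt N\\
&\le\rho^2-\frac{\delta\rho}{2M}+3\delta\sigma\sqrt N .
\end{aligned}
$$

Define the barrier

$$
\beta_k=\frac{\sigma_k\sqrt N}{16Mc_0}\ge13M\sigma_k\sqrt N,
$$

and let $\bar\rho=\max(\rho,\beta_k)$. Since $\beta_k\ge\delta/(2M)$, the last bound on $\mathbb E\rho_{k+1}^2$ does not decrease when $\rho$ is replaced by $\bar\rho$. It is therefore at most $\bar\rho^2-\delta\bar\rho/(4M)$, and so $\mathbb E\rho_{k+1}\le\bar\rho-\delta/(8M)$.

Moreover, $2(\beta_k-\beta_{k+1})\le2\theta^2\beta_k=\delta/(8M)$. With the martingale differences $\eta_k=\rho_{k+1}-\mathbb E[\rho_{k+1}\mid\text{past}]$, we have shown that

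$$
\rho_{k+1}\le\max(\rho_k,\beta_k)-2(\beta_k-\beta_{k+1})+\eta_k . \tag{11}
$$

**Fluctuations.** The variable $\|h_{\sigma'}(y)\|$ is an $M\Delta$-Lipschitz function of $\zeta$, and it differs from $\rho_{k+1}$ by at most $M\Delta(\chi+|\omega|)$. Hence $\eta_k$ is conditionally sub-Gaussian with variance proxy $CM^2l\Delta_k^2$. As $\sum_{k\ge j}\Delta_k^2\le\sigma_j^2$, multiplying conditional moment generating functions gives, for each $j<K$,

$$
\mathbb P\Big(\sum_{k=j}^{K-1}\eta_k>\beta_j\Big)
\le\exp\Big(-\frac{\beta_j^2}{CM^2l\sigma_j^2}\Big)
\le\exp\Big(-\frac{M^2N}{Cc^2l}\Big).
$$

Also $K\le3c^{-2}M^6(N/l)e^{N/l}$. For a small enough absolute constant $c$, none of these $K$ events occurs, with probability at least $0.99$.

In that case, let $j\le K$ be the last index with $\rho_j\le\beta_j$. It exists because $\rho_0\le\beta_0$. Summing (11) from $j$ to $K-1$ gives

$$
\rho_K\le\beta_j-2(\beta_j-\beta_K)+\beta_j=2\beta_K .
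$$

Finally, the Poincaré and Markov inequalities give $\|h(\hat x)-h^K\|\le20M\sigma_K\sqrt N$ with probability at least $0.99$. Since $\sigma_K\le\epsilon\sigma_0$, (ii) follows. ∎

### 5.2 Proof of Theorem 1

Let $T=\|PA\|_F+\sqrt N\|PA\|$.

**Lemma 2.** With probability at least $0.95$, Steps 1 and 2 satisfy all of the following.

(i) $T\le C\kappa t_N$ and $T/3\le\hat t\le C\kappa T$.

(ii) $\|BU^TA\|\le2$, $\|Z\|\le2\kappa\|A\|$, and the $q$ singular values of every $BU^TJ_\sigma(x)$ lie in $[1/M,M]$.

(iii) For all $\sigma\in\Sigma$,

$$
\|BU^T(\hat r_\sigma-r_\sigma(x_0))\|\le12\kappa\sigma\sqrt N,\qquad
\|P(\hat r_\sigma-r_\sigma(x_0))\|\le4\kappa\sigma T .
$$

*Proof.* (i) Let $Y=PJ(x_0)$. If $4N>\min(n,d)$, then $Y=0$ almost surely. Otherwise, let $\gamma_i$ be the singular values of $J(x_0)$ and let $\Gamma=(\sum_{i>2N}\gamma_i^2)^{1/2}$. Theorems 10.5 and 10.6 of Halko et al. (2011), with target rank and oversampling both $2N$, give

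$$
\mathbb E\|Y\|_F\le\sqrt3\,\Gamma,\qquad \mathbb E\|Y\|\le3\gamma_{2N+1}+e\Gamma/\sqrt N .
$$

By (4), $\Gamma\le\kappa t_N$ and $\gamma_{2N+1}\le\kappa t_N/\sqrt N$. Thus $T\le C\kappa t_N$, except with probability $0.01$.

Proposition 10.1 of the same paper gives $\mathbb E[\hat t\mid S']\le\|Y\|_F+20\sqrt N\|Y\|$. Thus $\hat t\le C\kappa T$, except with probability $0.01$.

In the other direction, $\hat t^{\,2}\ge\|YS''^T\|_F^2/(400N)$ and $\hat t\ge\|Y\|\|S''v\|$, where $v$ is a leading right singular vector of $Y$. Chebyshev's inequality gives $\hat t\ge\|Y\|_F/2$ and $\hat t\ge10\sqrt N\|Y\|$, each except with probability $0.01$. By (4), these imply $T\le3\hat t$.

(ii) The matrix $U^TJ(x_0)$ has full row rank. Write it as $RO$, where $R$ is invertible and $O$ has orthonormal rows. Then $Z=R\,OS''^T/(20\sqrt N)$. Except with probability $2e^{-32N}$, the singular values of $OS''^T/(20\sqrt N)$ lie in $[1/2,3/2]$. In that case $\|Z\|\le\frac32\|J(x_0)\|$, and the singular values of $BU^TJ(x_0)$ lie in $[2/3,2]$. Now apply (4).

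(iii) Apply (5) with $u=4\sqrt N$ to $W=BU^T$ and to $W=P$, using $\|BU^TA\|_F\le4\sqrt N$. The total failure probability is at most $2e^Ne^{-8N}<0.002$. ∎

Condition on Steps 1 and 2, and suppose that the conclusions of Lemma 2 hold. Fix $\sigma\in\Sigma$ and let $p$ attain the minimum in (2). The vector

$$
z=BU^T(r_\sigma(x_0)-\hat r_\sigma+Ap)
$$

has norm at most $14\kappa\sigma\sqrt N$. As $BZ$ has orthonormal rows, $s=(BZ)^Tz$ is feasible in Step 2 and satisfies $Zs=B^{-1}z$. Therefore $\|b_\sigma\|\le\|r_\sigma(x_0)+Ap\|$. We also have

$$
\|P\hat r_\sigma\|\le\|r_\sigma(x_0)+Ap\|+\sigma\sqrt N\|PA\|+4\kappa\sigma T.
$$

By Lemma 2(i),

$$
V(\sigma_0)\le C\kappa^2\min_{\sigma\in\Sigma}\mathcal E(N,\sigma). \tag{12}
$$

Lemma 2(iii) and the constraint in Step 2 give $\|h_{\sigma_0}(x_0)\|\le26\kappa\sigma_0\sqrt N$, so Lemma 1 applies. By its part (ii), with probability at least $0.98$,

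$$
\|U^Tr(\hat x)\|\le\|b_{\sigma_0}\|+\|Z\|\|h(\hat x)\|\le V(\sigma_0)+C\kappa^3\epsilon\|A\|\sigma_0\sqrt N. \tag{13}
$$

By its part (i), inequality (4) and the Poincaré inequality,

$$
\mathbb E\|P(r(\hat x)-r_{\sigma_0}(x_0))\|\le\kappa\sigma_0\|PA\|_F+\kappa\|PA\|\,\mathbb E\|D\|\le C\kappa^4\sigma_0T .
$$

Markov's inequality and Lemma 2 then give $\|Pr(\hat x)\|\le C\kappa^4V(\sigma_0)$ with probability at least $0.99$. Combining this with (12) and (13) proves the error bound, with probability at least $0.92$.

The number of calls is $404N+|\Sigma|+Km(l+1)$, which is within the stated bound. ∎

### 5.3 Proof of Theorem 2

Translate so that $x_0=0$, and let $L=2N+1$.

**Lemma 3.** If $L\le d$, then $Q\hat x$ lies in a uniformly distributed $L$-dimensional subspace of $\mathbb R^d$.

*Proof.* Fix the algorithm's own randomness. List the points and directions it submits, followed by its output, and pad the list to length $L$. Orthonormalise the list as it is produced, inserting a new unit vector by a fixed rule whenever an entry lies in the span of its predecessors. Call the result $v_1,\dots,v_L$.

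A reply $r(Qx)$ or $J(Qx)Qv$ is determined by the images $Qv_j$ of the vectors produced so far. Hence $v_i$ is a function of $Qv_1,\dots,Qv_{i-1}$. By induction and invariance of Haar measure, given these images, $Q$ is a uniform isometry between the corresponding orthogonal complements. Thus $(Qv_1,\dots,Qv_L)$ is a uniform orthonormal frame, and its span contains $Q\hat x$. ∎

**Lemma 4.** Let $F:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and let $G\in\mathbb R^{d\times L}$ be standard Gaussian. With probability at least $1-e^{-u^2/2}$,

$$
\min_{\|y\|=1}F(Gy)\ge\mathbb EF(\xi)-C\sqrt L-u .
$$

*Proof.* We follow Schechtman (1989). For unit vectors $y$ and $y'$, the vectors $y_\pm=(y\pm y')/2$ are orthogonal, so $Gy_+$ and $Gy_-$ are independent. Given $Gy_+$, the difference

$$
F(Gy)-F(Gy')=F(Gy_++Gy_-)-F(Gy_+-Gy_-)
$$

is an odd, $\|y-y'\|$-Lipschitz function of a standard Gaussian vector. Concentration and Dudley's inequality show that the minimum has expectation at least $\mathbb EF(\xi)-C\sqrt L$. The minimum is itself $1$-Lipschitz in $G$, so concentration completes the proof. ∎

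Let $N'=\lceil C_1\kappa^2N\rceil$, where $C_1\ge1000$ is a large absolute constant.

**Small dimension.** By (4), $A^+r$ is $\kappa$-Lipschitz, so

$$
\|A^+(r_\sigma(0)-r_{\sigma'}(0))\|\le\kappa|\sigma-\sigma'|\sqrt d . \tag{14}
$$

If $d<1000N$, then $N'>\kappa^2d$. Hence $t_{N'}=0$, and $p=-A^+r_\sigma(0)$ is feasible in (2) for large $\sigma$. In that case $\mathcal E(N')=0$ and there is nothing to prove.

**Discretising the scale.** Assume that $d\ge1000N$. By Lemma 3, it suffices to bound $\|r(x)\|$ from below at every point $x=Gy$ satisfying (3). Except with probability $2e^{-d/32}$, the singular values of $G$ lie in $[\sqrt d/2,2\sqrt d]$, and then $|\ln\|y\||\le2e^N$.

Round $\|y\|$ up to a number $\sigma=e^{j/\sqrt d}$ with $j\in\mathbb Z$. At most $7\sqrt d\,e^N\le e^{4N}$ values of $\sigma$ can arise, and

$$
\big\|x/\sigma-Gy/\|y\|\big\|\le2 .
$$

For each such $\sigma$ we define two deterministic Lipschitz functions $F$ below. Apply Lemma 4 to all of them with $u=4\sqrt N$. With overall probability at least $1-e^{-N}$, every such $x$, and both functions belonging to its $\sigma$, satisfy

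$$
F(x/\sigma)\ge\mathbb EF(\xi)-C\sqrt N\operatorname{Lip}(F). \tag{15}
$$

**The trust-region term.** By the minimax theorem, there is $w$ with $\|w\|\le1$ and

$$
\min_{\|p\|\le\sigma\sqrt{N'}}\|r_\sigma(0)+Ap\|=\langle w,r_\sigma(0)\rangle-\sigma\sqrt{N'}\|A^Tw\| .
$$

Take $F(z)=\langle w,r(\sigma z)\rangle$, for which $\operatorname{Lip}(F)\le\kappa\sigma\|A^Tw\|$. For large $C_1$, (15) gives

$$
\|r(x)\|\ge\min_{\|p\|\le\sigma\sqrt{N'}}\|r_\sigma(0)+Ap\| . \tag{16}
$$

**The spectral term.** Suppose that $t_{N'}>0$, and put $b=t_{N'}/\sqrt{N'}$. Let $W$ be diagonal in the left singular basis of $A$, with entries $\min(1,b/\alpha_i)$, taken to be $1$ when $\alpha_i=0$. Then $\|W\|\le1$, $\|WA\|\le b$ and

$$
\|WA\|_F^2=\sum_i\min(\alpha_i^2,b^2)\ge t_{N'}^2 .
$$

For the last inequality, the first $N'$ terms suffice if $\alpha_{N'}\ge b$, and the remaining terms suffice otherwise.

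Take $F(z)=\|Wr(\sigma z)\|$, for which $\operatorname{Lip}(F)\le\kappa\sigma b$. Bessel's inequality, Gaussian integration by parts and (4) give

$$
\mathbb EF(\xi)^2\ge\|\mathbb E[Wr(\sigma\xi)\xi^T]\|_F^2=\sigma^2\|WJ_\sigma(0)\|_F^2\ge\sigma^2t_{N'}^2 .
$$

The Poincaré inequality then gives $\mathbb EF(\xi)\ge\sigma t_{N'}-\kappa\sigma b$. For large $C_1$, (15) yields

$$
\|r(x)\|\ge\sigma t_{N'}\big(1-C\kappa\sqrt{N/N'}\big)\ge\tfrac12\sigma t_{N'} . \tag{17}
$$

This is trivial if $t_{N'}=0$. Adding (16) to twice (17) gives $3\|r(x)\|\ge\mathcal E(N',\sigma)\ge\mathcal E(N')$. ∎

### 5.4 Proof of Theorem 3

(a) Let $N'=\lceil4\kappa^2N\rceil$. Since $\sqrt{d/N}\le N$, the grid has at most $2+2N\ln(\sigma_+/\sigma_-)\le e^{N'}$ points, none exceeding $2\sigma_+$.

For $\sigma\in[\sigma_-,\sigma_+]$, choose a grid point $\sigma'\in[\sigma,\sigma(1+\sqrt{N/d})]$. By (14), $r_{\sigma'}(x_0)-r_\sigma(x_0)=Ap'$ with $\|p'\|\le\kappa\sigma\sqrt N$. Replacing $p$ by $p-p'$ in (2) gives $\mathcal E(N',\sigma')\le2\mathcal E(N,\sigma)$. Now apply Theorem 1.

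(b) Let $x_0=0$ and $R=d^{1/6}$. For large $d$, choose a smooth function $\psi_0$ that equals $R$ on $[0,2\sqrt d]$ and satisfies

$$
|\psi_0'|\le\tfrac12,\qquad \psi_0(s)\ge R\max\{1,s/(4\sqrt d)\}.
$$

Divide $[\sqrt d,2\sqrt d]$ into $\lfloor d^{1/3}/6\rfloor$ equal intervals, each of length at least $6R$. Obtain $\psi_j$ by changing $\psi_0$ only inside the $j$th interval, so that $\psi_j$ is smooth, $|\psi_j'|\le1/2$, and $\psi_j$ vanishes at the midpoint $m_j$. Set

$$
r^{(j)}(x)=x_1+\psi_j(\|x\|).
$$

Assumption 1 holds with $A=e_1^T/2$ and $\kappa=3$. For $j\ge1$ and $\sigma=m_j/\sqrt d\in[1,2]$,

$$
|r^{(j)}_\sigma(0)|\le\tfrac\sigma2\,\mathbb E\big|\|\xi\|-\sqrt d\big|\le\tfrac\sigma2 ,
$$

so $\mathcal E(1,\sigma)=0$. The family consists of all rotations of these problems.

Run an algorithm making $N\le d^{1/3}/C$ calls on a random rotation of $r^{(0)}$. With probability at least $0.9$, the projection of $e_1$ onto the subspace of Lemma 3 has squared norm at most $10(2N+1)/d\le R^2/(64d)$. In that case,

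$$
r^{(0)}(Q\hat x)\ge\psi_0(\|\hat x\|)-\frac{R\|\hat x\|}{8\sqrt d}\ge\frac R2 .
$$

Now choose $j\ge1$ uniformly and independently. The probability that a query point or the output has norm inside the $j$th interval is at most $(N+1)/\lfloor d^{1/3}/6\rfloor\le0.1$. Otherwise the run on the same rotation of $r^{(j)}$ is identical and ends with the same residual. Since $\operatorname{err}(x_0)=R$, averaging over $j$ and $Q$ proves the claim. ∎

## 6. Conclusions

Under averaged range invariance, formula (2) determines the number of calls needed for each individual least-squares problem whose orientation is unknown. Random subspaces, even of dimension one in the main loop, are optimal for this task up to a logarithm and powers of $\kappa$. They achieve a cost independent of $d$ whenever any adjoint-free method can, subject to the $\ln d$ floor and the step-length condition in Theorem 2, and to knowing one scale.

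Assumption 1 is global and excludes non-global stationary points, so these results do not replace the general stationarity guarantee for R-SGN. We have not optimised the powers of $\kappa$, and we do not know whether the factor $\ln(1/\epsilon)$ must multiply $N$.
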